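# How Far from Low Rank Can a Game Be When α-Rank Is Estimated from a Few Entries?

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrix completion estimates the α-rank of $n$ agents from a small random sample of payoffs, but real payoff matrices are only approximately of low rank. Du et al. (2021) guarantee error $\epsilon$ for games within entrywise distance $\tau$ of a $\mu$-incoherent matrix of rank $r$, with a tolerance $\tau$ that shrinks like $n^{-n}$. In this paper, we determine how far this tolerance can be raised, for a game fixed before sampling and a fixed population size in α-rank. A tolerance of order $\epsilon/(\alpha\mu r)$ is achievable from $O(n\mu r\log n+n\mu^2r^2)$ random entries, whatever the number of agents, the payoff range or the condition number. We then construct zero-sum games showing that this order is optimal, even if half of all pairs are compared on a schedule fixed in advance. The lower bound assumes $r\ge4$, $\mu r\ge36$, $\epsilon<1/64$, and that $\alpha$ times the payoff range is at least of order $\log n$. Our main tool is that single-population α-rank is Lipschitz in the payoffs of every game, with a constant that does not depend on $n$.

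## 1. Introduction

α-rank (Omidshafiei et al., 2019) scores agents by the invariant distribution of a Markov chain built from their pairwise payoffs. It handles intransitive games, but its definition involves all $n^2$ payoffs. Du et al. (2021) proposed to sample a few payoffs at random, complete the matrix under a low-rank assumption, and rank the completed game.

Many of the games in their study have full rank, so the relevant guarantee is their Theorem 1. It treats a payoff matrix $\widehat M=M+Z$, where $M$ is incoherent of rank $r$ and $\|Z\|_{\max}<\tau$. It bounds the error in every score by $\epsilon$, for a tolerance $\tau$ that satisfies

$$\tau\le\frac{\epsilon}{\alpha}\,e^{-2\alpha pM_{\max}}\,n^{-n}.\tag{1}$$

Here $p$ is the population size and $M_{\max}$ bounds the payoffs. Already for a hundred agents, (1) requires the game to be of low rank to far beyond machine precision. It is therefore natural to ask how much of (1) is necessary.

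In this paper, we show that none of the dependence on $n$ is necessary, but that a factor $\mu r$ is. Our contributions are three-fold.

Firstly, for every game, changing each payoff by at most $\delta$ changes α-rank by $O(\alpha p^7\delta)$ in $\ell_1$ (Theorem 1). The bound involves neither $n$ nor the payoff range.

Secondly, when $Z$ is arbitrary but fixed before sampling, every payoff can be recovered to within $O(\mu r\tau)$ at the sample size of Du et al. (Theorem 2). With a further logarithmic factor in the sample size, convex programs and singular value decompositions suffice.

Lastly, under the conditions listed in the abstract, the factor $\mu r$ cannot be removed by any estimator with a non-adaptive schedule (Theorem 3). For fixed $p$, the optimal tolerance is thus $\Theta(\epsilon/(\alpha\mu r))$, and it stays of this order until a constant fraction of the matrix is observed.

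The lower bound has a simple cause. Two strong agents rarely meet in a random sample, so their match is inferred from their results against the field. A low-rank model does this by extrapolating in both arguments, and each extrapolation can multiply the error by $\sqrt{\mu r}$. Under strong selection, this one match decides the α-rank.

## 2. Related work

**Sensitivity of α-rank.** The super-exponential factor in (1) comes from the perturbation analysis of Rowland et al. (2019). The entrywise perturbation bound for general Markov chains of O'Cinneide (1993) gives the better Lipschitz constant $O(\alpha pn)$. Sharper bounds for comparison chains, such as those of Negahban et al. (2017), rely on a reversible model and depend on the dynamic range of the scores. Theorem 1 needs neither. Its proof adapts the hole-filling technique of Widman (1971) from elliptic regularity. Rowland et al. (2019) and Rashid et al. (2021) also study adaptive sampling, which we do not consider.

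**Completion with bounded errors.** Exact completion from $O(\mu rn\log n)$ entries is now understood (Hariri, 2026; Yan et al., 2026). For arbitrary bounded errors and uniform sampling, the guarantees we know are in Frobenius norm (Candès & Plan, 2010; Keshavan et al., 2010; Kelner et al., 2023). The one used by Du et al. gives an entrywise error of $O(\kappa^2\sqrt r\,n\tau)$, where $\kappa$ is the condition number. Sharp entrywise bounds assume independent centred noise (Abbe et al., 2020; Tran & Vu, 2025). Shah et al. (2020) allow arbitrary bounded noise, but observe entire rows and columns. Amplification of a uniform model error is familiar from linear bandits, where the factor is the square root of the dimension (Lattimore et al., 2020).

**Techniques.** Our completion argument uses the spectral bound on cross terms of Bhojanapalli & Jain (2014) and Chen & Li (2019), the row-norm bounds of Chen (2015), and the robust loss of Huber (1964). Cai et al. (2026) control spectral, row and entry errors together across fresh batches for exact completion, as one of our variants does.

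## 3. Methodology

### 3.1. Preliminaries

**Games and α-rank.** Fix $\alpha>0$ and an integer $p\ge2$, and let

$$\rho(x)=\frac{1-e^{-\alpha x}}{1-e^{-\alpha px}}=\Big(\sum_{k=0}^{p-1}e^{-\alpha kx}\Big)^{-1}.$$

For a payoff matrix $M\in\mathbb R^{n\times n}$, the α-rank chain moves from $i$ to $j\ne i$ with probability $\rho(M_{ji}-M_{ij})/(n-1)$. Its invariant distribution is $\pi(M)$. The second formula for $\rho$ gives

$$0<\rho\le1,\qquad\rho(0)=\tfrac1p,\qquad0\le(\log\rho)'\le\alpha p,\qquad\rho(x)=e^{\alpha(p-1)x}\rho(-x).\tag{2}$$

**Approximately low-rank games.** Let $\mu\ge1$ and write $\nu=\mu r$. The class $\mathcal M$ consists of the $n\times n$ matrices of rank at most $r$ whose column-space and row-space projectors have diagonal entries at most $\nu/n$. These diagonal entries are called leverages. A game is *$\tau$-close* if its payoff matrix satisfies

$$\widehat M=M+Z,\qquad M\in\mathcal M,\qquad\|Z\|_{\max}\le\tau,\qquad\|\widehat M\|_{\max}\le M_{\max}.$$

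The game is fixed before sampling. The estimator knows $r,\mu,M_{\max}$ and $\tau>0$.

**Sampling.** Each entry of $\widehat M$ is observed independently with probability $\theta=m/n^2$. The union of $k$ independent samples of rate $\theta_0=1-(1-\theta)^{1/k}\ge\theta/k$ has rate $\theta$. By drawing them conditionally on their union, the estimator may treat its data as $k$ independent *batches*. We write $d_0=n\theta_0$.

**Notation.** $X^\Omega$ is $X$ with the entries outside $\Omega$ set to zero. $\|X\|$ is the spectral norm, and $\|X\|_{\rm rc}$ is the largest Euclidean norm of a row or column. The letter $C$ denotes absolute constants.

### 3.2. Algorithms

The main step turns a spectral estimate of $M$ into an entrywise one. If a program below is infeasible, the output is arbitrary.

**Algorithm 1** Refine$(B,\eta)$, using a fresh batch $\Omega$.

1. Find $\Pi$ with $0\preceq\Pi\preceq I$, all $\Pi_{jj}\le\nu/n$, and $\|B(I-\Pi)\|\le n\eta$. Let $P$ be the projector onto its eigenspaces with eigenvalue at least $1/2$.
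2. Estimate each row by the vector in the range of $P$ that minimizes the Huber loss, with threshold $48\nu\eta$, on the observed entries of that row.
3. Estimate each column in the same way, starting from $B^\top$.
4. Find $X$ with $\|X-B\|\le n\eta$ whose rows and columns are each within $19\sqrt{\nu n}\,\eta$ of their estimates.
5. Return $X$ with all singular values at most $2n\eta$ set to zero.

Call a matrix with compact singular value decomposition $U\Sigma V^\top$ *spread* on $\Omega$ if

$$\sum_{j:(i,j)\in\Omega}V_jV_j^\top\succeq\tfrac34\theta_0I\ \text{ for every }i,\qquad\sum_{i:(i,j)\in\Omega}U_iU_i^\top\succeq\tfrac34\theta_0I\ \text{ for every }j,$$

where $U_i,V_j$ denote rows of $U,V$, written as column vectors.

**Algorithm 2** Estimating α-rank of a $\tau$-close game.

1. Obtain $(B,\eta)$ by one of two variants.
   - (a) Take any $B\in\mathcal M$ that is spread on a first batch and agrees with $\widehat M$ on it to within $\tau$. Set $\eta=4\tau$.
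   - (b) Start from $B=0$ and $\eta=M_{\max}+\tau$. While $\eta\ge4\tau$, compute $N=\mathrm{Refine}(B,\eta)$, set $B=N+\theta_0^{-1}(\widehat M-N)^\Omega$ on another fresh batch $\Omega$, and halve $\eta$.
2. Compute $N=\mathrm{Refine}(B,\eta)$ and return $N$ and $\bar\pi=\pi(N)$.

**Discussions.** Variant (a) works at the sample size of Du et al., but we do not know an efficient way to carry out its search. Variant (b) completes the matrix using only convex programs and singular value decompositions.

## 4. Theoretical Analysis

We begin with the sensitivity of α-rank, which needs no assumption on the game.

**Theorem 1** (Dimension-free sensitivity). *For all $n$ and all $M,M'\in\mathbb R^{n\times n}$,*

$$\|\pi(M)-\pi(M')\|_1\le C\alpha p^7\|M-M'\|_{\max}.$$

**Remark.** The chain need not be reversible, and its scores may span arbitrarily many orders of magnitude. The proof (Appendix A) uses that, in every pair of agents, at least one replaces the other with probability at least $1/p$.

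**Theorem 2** (Upper bound). *Fix a $\tau$-close game. Suppose that*

$$\text{(a)}\ \ m\ge Cn(\mu r\log n+\mu^2r^2)\qquad\text{or}\qquad\text{(b)}\ \ m\ge Cn\mu r\log n\,\log(2+M_{\max}/\tau).$$

*Then, with probability at least $1-n^{-3}$, the corresponding variant of Algorithm 2 satisfies*

$$\|N-\widehat M\|_{\max}\le C\mu r\tau,\qquad\|\bar\pi-\pi(\widehat M)\|_1\le C\alpha p^7\mu r\tau.$$

**Remark.** Condition (a) is the sample size of Du et al. with the condition number and the second incoherence parameter removed. The proof is in Appendix B.

For the lower bound, a *schedule* is any random set of entries chosen independently of the payoffs. It *covers* the pair $\{i,j\}$ if it contains $(i,j)$ or $(j,i)$.

**Theorem 3** (Lower bound). *Let $n\ge10$, $r\ge4$, $\mu r\ge36$ and $\alpha(p-1)M_{\max}\ge2\log(10pn)$. Take any schedule that covers, in expectation, at most half of the pairs of distinct agents, and any estimator $\bar\pi$. There is a $\tau$-close zero-sum game on which, with probability at least $1/4$,*

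$$\|\bar\pi-\pi(\widehat M)\|_\infty>\tfrac1{64}\min\{1,\ \alpha p\,\mu r\,\tau\}.$$

Let $\tau^*(\epsilon)$ be the supremum of those $\tau$ for which some estimator has $\|\bar\pi-\pi(\widehat M)\|_\infty\le\epsilon$ with probability at least $0.9$ on every $\tau$-close game. Uniform sampling with $m\le n^2/4$ is a schedule as in Theorem 3, so the two bounds combine.

**Corollary 1** (Optimal tolerance). *Under the assumptions of Theorem 3, if $Cn(\mu r\log n+\mu^2r^2)\le m\le n^2/4$ and $\epsilon<1/64$, then*

$$\frac{\epsilon}{C\alpha p^7\,\mu r}\ \le\ \tau^*(\epsilon)\ \le\ \frac{64\,\epsilon}{\alpha p\,\mu r}.$$

*The same bounds hold if the error is measured in $\ell_1$.*

Some assumption of strong selection is needed in Theorem 3. Under weak selection the factor $\mu r$ disappears, as we prove in Appendix C.

**Proposition 1** (Weak selection). *Fix a $\tau$-close game, and suppose that $\alpha pM_{\max}\le\beta$ and that condition (a) holds. Let $B'$ be the matrix $B$ of variant (a), clipped to $[-M_{\max},M_{\max}]$. With probability at least $1-n^{-3}$,*

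$$\|\pi(B')-\pi(\widehat M)\|_1\le20e^{8\beta}\alpha p\tau.$$

## 5. A Hard Family of Games

This section proves Theorem 3. Dividing the payoffs and $\tau$ by $M_{\max}$, and multiplying $\alpha$ by it, we may assume $M_{\max}=1$. By averaging, the schedule misses some pair with probability at least $1/2$. Call these two agents $1$ and $2$, the *champions*, and call the others the *field*.

### 5.1. Construction

Let $L=\sqrt\nu/2\ge3$. Give the field agents types $(x_i,y_i)\in\{\pm1\}^2$, as evenly as possible. For $|t|\le2/L$, let $X_t$ be the $n\times4$ matrix with rows

$$(L,\,0,\,L/2,\,tL),\qquad(L,\,0,\,-L/2,\,tL),\qquad(x_iy_i,\ 1+ty_i,\ y_i,\ x_i)\quad(i\ge3).$$

Define the skew-symmetric matrix

$$M_t=\frac1{2L}X_tJX_t^\top,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\oplus\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

For field agents $i,j$, direct multiplication gives

$$(M_t)_{1j}=\tfrac12+\tfrac{x_j}4,\qquad(M_t)_{2j}=\tfrac12-\tfrac{x_j}4,\qquad(M_t)_{12}=\tfrac{tL}2,\qquad|(M_t-M_0)_{ij}|\le\tfrac{|t|}L.\tag{3}$$

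So the champions' results against the field do not depend on $t$. Their own match moves at least $L^2/2$ times as much as any field payoff.

We check that $M_t\in\mathcal M$. Subtracting $t$ times the third column of $X_t$ from the second preserves the column space. The field rows become $(x_iy_i,1,y_i,x_i)$, and their Gram matrix is at least $(n-5)I\succeq\frac n2I$. Every row now has squared norm at most $\frac54L^2+5\le\nu/2$. Hence all leverages are at most $\nu/n$.

Put $\Delta=\min\{1,\nu\tau/8\}$. Let $\widehat M^\pm$ be $M_0$ with its $(1,2)$ entry replaced by $\pm\Delta$ and its $(2,1)$ entry by $\mp\Delta$. All entries lie in $[-1,1]$. With $t=2\Delta/L$, (3) gives

$$\|\widehat M^\pm-M_{\pm t}\|_{\max}\le2\Delta/L^2\le\tau.$$

Both games are therefore $\tau$-close, and they differ only in the champions' match.

### 5.2. The two α-ranks

We use the transition rates $\rho(\widehat M_{ji}-\widehat M_{ij})$. By (2) and (3), a champion moves to a given field agent at rate at most

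$$\rho(-\tfrac12)\le e^{-\alpha(p-1)/2}\le\frac1{10pn}.$$

A field agent moves to each champion at rate at least $1/p$. Balancing the flow between champions and field shows that the field has mass at most $1/20$ in both games.

Now watch the chain only while it is at a champion. Write $\rho_\pm=\rho(\pm2\Delta)$. In the game $\widehat M^\pm$, the watched chain moves from $2$ to $1$ at rate $\rho_\pm+\gamma_1$, and back at rate $\rho_\mp+\gamma_2$. The terms $\gamma_1,\gamma_2\le1/(10p)\le\rho_+/10$ account for excursions through the field, and they are the same in both games.

Let $\pi^\pm=\pi(\widehat M^\pm)$ and $\omega^\pm=\pi_1^\pm/(\pi_1^\pm+\pi_2^\pm)$. Then, by (2),

$$\omega^+-\omega^-=\frac{\rho_+-\rho_-}{\rho_++\rho_-+\gamma_1+\gamma_2}\ge\frac56\tanh\big(\alpha(p-1)\Delta\big).$$

On the other hand,

$$\omega^+-\omega^-=\frac{(\pi_1^+-\pi_1^-)\pi_2^-+\pi_1^-(\pi_2^--\pi_2^+)}{(\pi_1^++\pi_2^+)(\pi_1^-+\pi_2^-)}\le\frac{20}{19}\|\pi^+-\pi^-\|_\infty.$$

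Since $\tanh u\ge0.76\min\{1,u\}$ for $u\ge0$, and $\alpha(p-1)\ge1$, we obtain

$$\|\pi^+-\pi^-\|_\infty\ge0.6\min\{1,\alpha(p-1)\Delta\}>\tfrac1{32}\min\{1,\alpha p\nu\tau\}.$$

When the schedule misses $\{1,2\}$, the estimator sees the same data in both games, and it is off by at least half this distance in one of them. The two failure probabilities thus sum to at least $1/2$. This proves Theorem 3. ∎

The same pair of games forces a payoff error of $\Delta$, so the first bound of Theorem 2 is also optimal when $\mu r\tau\le M_{\max}$.

**Remark** (Exact rank and condition number). The example can be given rank exactly $r$ and bounded condition number. Suppose $r=4+2\ell>4$, $\mu\ge2$, $\nu\le n$, and $16\ell$ divides $n-2$. Give each field agent a further sign $w_i$ and a label $k_i\in[2\ell]$, with all combinations equally frequent. Let $O$ be the orthogonal $\ell\times\ell$ cosine matrix, whose entries are at most $\sqrt{2/\ell}$ in absolute value, and let $S=\begin{pmatrix}0&O\\-O^\top&0\end{pmatrix}$. Add $\frac13\sqrt{\ell/(2\mu)}\,w_iw_jS_{k_ik_j}$ to each field payoff in all the matrices above.

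The added block is orthogonal to $M_t$, and both have all nonzero singular values of order $n/\sqrt\nu$. Field leverages become at most $r/(n-2)$, and the payoffs of $\widehat M^\pm$ stay in $[-1,1]$. Section 5.2 does not use the field payoffs, so it applies unchanged.

## 6. Discussions

This work determines how far a game may be from low rank when its α-rank is estimated from a random sample of payoffs. For fixed $p$ and strong selection, the tolerance (1) can be raised to order $\epsilon/(\alpha\mu r)$ and no further. The obstruction is a single unplayed match between leading agents, so a larger non-adaptive sample does not remove it.

Three questions remain open. Our bounds differ by a factor of order $p^6$, and we do not know the correct dependence on the population size. We have not located the transition between Proposition 1 and Theorem 3 as $\alpha M_{\max}$ grows from a constant to order $\log n$. Finally, we do not know whether the sample size of variant (a) can be attained efficiently.

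## A. Proof of Theorem 1

Put $q_{ij}=p\,\rho(M_{ji}-M_{ij})$ for all $i,j$. By (2),

$$q_{ij}>0,\qquad q_{ii}=1,\qquad1\le\max\{q_{ij},q_{ji}\}\le p.\tag{4}$$

The continuous-time chain with these rates has invariant distribution $\pi=\pi(M)$. Let $F_{ij}=\pi_iq_{ij}$.

**Lemma 1.** *Assume (4). Let $\|f\|_\infty\le1$, and let $h$ satisfy $\sum_jq_{ij}(h_i-h_j)=f_i$ for all $i$. With $K=33p^2(6+\log_2p)$,*

$$\sum_{i,j}F_{ij}|h_i-h_j|\le16p(K+1)^2.$$

*Proof of Theorem 1.* Move along the segment from $M$ to $M'$, and let a dot denote the derivative. By (2), $|\dot q_{ij}|\le2\alpha p\|M-M'\|_{\max}\,q_{ij}$.

Let $S=\{i:\dot\pi_i>0\}$ and $f=\mathbf 1_S-\pi(S)$. Since $f$ has mean zero under $\pi$, a solution $h$ as in Lemma 1 exists. Differentiating the invariance equation $\sum_{i,j}\pi_iq_{ij}(u_j-u_i)=0$ for fixed $u$, and then taking $u=h$, gives

$$\tfrac12\|\dot\pi\|_1=\sum_i\dot\pi_if_i=\sum_{i,j}\pi_i\dot q_{ij}(h_j-h_i).\tag{5}$$

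Hence $\|\dot\pi\|_1\le64\alpha p^2(K+1)^2\|M-M'\|_{\max}$. Integrating along the segment proves the theorem, because $p^2(K+1)^2=O(p^7)$. ∎

*Proof of Lemma 1.* We sort the states by the flow through them. We then show that, for any centre $c$, the smaller of the positive and negative parts of $h-c$ has a weight that decays geometrically across these levels.

**Step 1: levels.** Let $\phi_i=\sum_jF_{ij}=\sum_jF_{ji}$, which lies in $(0,p]$. For any $\lambda>0$, the set $R=\{i:\phi_i\le\lambda\}$ satisfies

$$\lambda\,\pi(R)\ge\sum_{j\in R}\pi_j\phi_j\ge\sum_{i,j\in R}\pi_i\pi_jq_{ij}\ge\tfrac12\pi(R)^2.$$

Therefore

$$\pi\{i:\phi_i\le\lambda\}\le2\lambda.\tag{6}$$

For $k\ge0$, put $\lambda_k=p2^{-k}$, $H_k=\{i:\phi_i>\lambda_k\}$ and $R_k=[n]\setminus H_k$. Note that $H_0$ is empty.

Fix a real number $c$ and let $v=h-c$, with positive and negative parts $v^\pm$. Define

$$a_k^\pm=\sum_{i\in H_k}v_i^\pm,\qquad b_k=\lambda_k\min\{a_k^+,a_k^-\},\qquad B_k=b_k+2^{-k}.$$

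The equation for $h$ reads

$$\phi_iv_i=\sum_jF_{ij}v_j+\pi_if_i.\tag{7}$$

Sum (7) over a set $A$, use $\phi_i=\sum_lF_{li}$, and cancel the terms internal to $A$. This gives

$$\sum_{l\notin A,\,i\in A}F_{li}v_i=\sum_{i\in A,\,j\notin A}F_{ij}v_j+\sum_{i\in A}\pi_if_i.\tag{8}$$

Take $A=A_k:=\{i\in R_k:v_i>0\}$. Every $j\notin A_k$ with $v_j>0$ lies in $H_k$. So (4), (6) and (8) give

$$\sum_{l\notin A_k,\,i\in A_k}F_{li}v_i+\sum_{i\in A_k}\sum_jF_{ij}v_j^-\le2\lambda_k(1+pa_k^+).\tag{9}$$

For $v_i>0>v_j$, let $J_{ij}=\min\{\pi_jv_i,\ \pi_i|v_j|\}$. Since $q_{ji}\ge1$ or $q_{ij}\ge1$, (9) implies

$$\sum_{i\in A_k}\ \sum_{j:v_j<0}J_{ij}\le2\lambda_k(1+pa_k^+).\tag{10}$$

Replacing $(v,f)$ by $(-v,-f)$ gives the mirror image of each statement, here and below.

**Step 2: a part of $v^+$ with bounded density.** Fix a level $s$, and write $\lambda=\lambda_s$ and $a=a_s^+$. Define

$$w_i=\min\Big\{v_i^+,\ \frac{(1+pa)\,\pi_i}{\max\{\phi_i,\lambda\}}\Big\}.$$

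We claim that

$$\sum_iw_i\ge a.\tag{11}$$

For $i\in H_s$, (7) gives $\phi_iv_i\le(1+pa)\pi_i+\sum_{j\in A_s}F_{ij}v_j$. As $\phi_i>\lambda$, it follows that $v_i^+\le w_i+\lambda^{-1}\sum_{j\in A_s}F_{ij}v_j$. Summing over $H_s$,

$$a\le\sum_{i\in H_s}w_i+\frac W\lambda,\qquad\text{where }W=\sum_{i\in H_s,\,j\in A_s}F_{ij}v_j.$$

Split $A_s$ into $A''=\{j\in A_s:w_j=v_j\}$ and the rest $A'$. On $A'$ we have $\lambda w_i=(1+pa)\pi_i$. Applying (8) to $A'$ yields

$$\sum_{i\in H_s,\,j\in A'}F_{ij}v_j\le\lambda\sum_{i\in A'}w_i+\sum_{i\in A',\,j\in A''}F_{ij}v_j.$$

Add $\sum_{i\in H_s,\,j\in A''}F_{ij}v_j$ to both sides. Each $j\in A''$ has total inflow $\phi_j\le\lambda$, so $W\le\lambda\sum_{i\in A_s}w_i$. This proves (11).

If $a\ge1$, then $w_i\le2pa\,\pi_i/\max\{\phi_i,\lambda\}$. By (6), the states with $\phi_i\le\lambda/(8p)$ then contribute at most $a/2$ to (11).

**Step 3: hole filling.** We claim that, for every $k\ge0$ and every $c$,

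$$\sum_{s>k}B_s\le KB_k.\tag{12}$$

By symmetry, assume $a_k^+\le a_k^-$, so that $b_k=\lambda_ka_k^+$. Call a level $s>k$ *large* if $\min\{a_s^+,a_s^-\}\ge\max\{1,4a_k^+\}$. The levels that are not large contribute at most

$$\sum_{s>k}\lambda_s(1+4a_k^+)=\lambda_k+4b_k$$

to $\sum_{s>k}b_s$.

Let $s$ be large, and write $\lambda=\lambda_s$, $a=a_s^+$ and $a'=a_s^-$. Let $w$ and $w'$ be the weights of Step 2 for $v$ and $-v$. Set both to zero on the states with $\phi_i\le\lambda/(8p)$. Also set $w$ to zero on $H_k$, which costs at most $a_k^+\le a/4$. Now $w$ is supported on $A_k$, and

$$\sum_iw_i\ge a/4,\qquad\sum_jw'_j\ge a'/2.$$

Let $\phi_{ij}=\min\{\phi_i,\phi_j\}$. Whenever $w_i,w'_j>0$, the density bounds of Step 2 give

$$J_{ij}\ge w_iw'_j\min\Big\{\frac{\pi_j}{w'_j},\frac{\pi_i}{w_i}\Big\}\ge w_iw'_j\,\frac{\max\{\phi_{ij},\lambda\}}{2p\max\{a,a'\}}.$$

Multiply by $\chi_s(i,j)=\min\{1,\lambda_s/\phi_{ij}\}\,\mathbf 1\{\lambda_s<8p\phi_{ij}\}$ and sum over pairs:

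$$\sum_{i\in A_k}\ \sum_{j:v_j<0}J_{ij}\,\chi_s(i,j)\ge\frac{\lambda\,aa'}{16p\max\{a,a'\}}=\frac{b_s}{16p}.$$

For each pair, $\sum_s\chi_s(i,j)\le6+\log_2p$. By (10), the large levels therefore contribute at most

$$16p(6+\log_2p)\cdot2\lambda_k(1+pa_k^+)=32p^2(6+\log_2p)\,B_k$$

to $\sum_{s>k}b_s$. The remaining terms total $\lambda_k+4b_k+2^{-k}\le(p+4)B_k$. This proves (12).

Let $S_k=\sum_{s\ge k}B_s$. Since $B_0=1$, (12) gives $S_0\le K+1$. It also gives $S_{k+1}\le K(S_k-S_{k+1})$. Hence, for every $c$,

$$B_k\le S_k\le(K+1)\Big(\frac K{K+1}\Big)^k.\tag{13}$$

**Step 4: summing over levels.** The sets $G_k=H_k\setminus H_{k-1}$, $k\ge1$, partition the states. On $G_k$ we have $\phi_i\le2\lambda_k$, and $\pi(G_k)\le4\lambda_k$ by (6).

For a nonempty $G_k$, choose $c$ to be the unweighted average of $h$ over $H_k$. Then $a_k^+=a_k^-=b_k/\lambda_k$. Using (9) and its mirror image for the last sum,

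$$\begin{aligned}\sum_{i\in G_k}\sum_jF_{ij}|h_i-h_j|&\le\sum_{i\in G_k}\phi_i|v_i|+p\,\pi(G_k)\sum_{j\in H_k}|v_j|+\sum_{i\in H_k,\,j\in R_k}F_{ij}|v_j|\\&\le4b_k+8pb_k+(4\lambda_k+4pb_k)\ \le\ 16pB_k.\end{aligned}$$

The centre $c$ depends on $k$, but (13) holds for every centre. Summing over $k$ proves the lemma. ∎

## B. Proof of Theorem 2

Let $\Omega$ be a batch with $d_0\ge C_0\nu\log n$, where $C_0$ is a large absolute constant. We use three standard facts, each of which holds with probability at least $1-n^{-7}$. The first and third are the matrix Chernoff and Bernstein inequalities (Tropp, 2012). The norm bound in the second follows from Bandeira & van Handel (2016).

- **(F1)** Fix vectors $y_1,\dots,y_n$ with $\sum_jy_jy_j^\top=nI$ and $\|y_j\|^2\le2\nu$. For every row $i$, $\frac34I\preceq d_0^{-1}\sum_{j:(i,j)\in\Omega}y_jy_j^\top\preceq\frac32I$. The same holds for columns.
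- **(F2)** $|\Omega|\le2\theta_0n^2$ and $\|\mathbf 1_\Omega-\theta_0\mathbf 1\mathbf 1^\top\|\le C\sqrt{d_0}$.
- **(F3)** For a fixed matrix $E$, $\|\theta_0^{-1}E^\Omega-E\|\le C\sqrt{\log n/\theta_0}\,\|E\|_{\rm rc}+C(\log n/\theta_0)\|E\|_{\max}$.

Let $Q$ be the projector onto the column space of $M$. Since $M=QM$, for every matrix $Y$ we have

$$\|e_i^\top MY\|\le\sqrt{\nu/n}\,\|MY\|.\tag{14}$$

The same holds for $M^\top$.

**Lemma 2** (Refinement). *Let $\eta\ge\tau$, and let $B$ be independent of the batch with $\|B-M\|\le n\eta$. With probability at least $1-n^{-6}$, $N=\mathrm{Refine}(B,\eta)$ satisfies*

$$\|N-M\|_{\rm rc}\le80\sqrt{\nu n}\,\eta,\qquad\|N-M\|_{\max}\le C\nu\eta.$$

*Proof.* **The subspace.** The projector onto the row space of $M$ is feasible in line 1. For the chosen $\Pi$ we have $P\preceq2\Pi$, and $I-P=(I-\Pi)G$ for some $G$ with $\|G\|\le2$. Hence

$$P_{jj}\le2\nu/n,\qquad\|M(I-P)\|\le3n\eta.$$

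By (14), each row of $M$ is within $3\sqrt{\nu n}\,\eta$ of its projection onto the range of $P$.

Write $P_{jl}=\langle y_j,y_l\rangle/n$, with vectors $y_j$ as in (F1). Fix a row $i$, and let $(\langle z^*,y_j\rangle)_j$ be the projection of row $i$ of $M$. Then

$$\widehat M_{ij}=\langle z^*,y_j\rangle+\xi_j,\qquad\frac1n\sum_j\xi_j^2\le\sigma^2,\qquad\sigma=4\sqrt\nu\,\eta.$$

The residuals $\xi_j$ are independent of the batch, because $Z$ is fixed before sampling.

**The regression.** The Huber threshold is $T=48\nu\eta=12\sqrt\nu\,\sigma$. The derivative $\psi$ of the Huber loss clips its argument to $[-T,T]$. The terms $\psi(\xi_j)^2$ lie in $[0,144\nu\sigma^2]$. A Chernoff bound therefore gives, except with probability $e^{-d_0/(432\nu)}$,

$$\frac1{d_0}\sum_{j:(i,j)\in\Omega}\psi(\xi_j)^2\le2\sigma^2.$$

Normalize the objective by $1/d_0$. By the last display and (F1), its gradient at $z^*$ has norm at most $\sqrt3\,\sigma$.

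The same display shows that at most $d_0/(18\nu)$ observed entries have $|\xi_j|>T/2$. They contribute at most $\frac19I$ to the matrix in (F1). For $\|z-z^*\|\le4\sigma$ we have $|\langle z-z^*,y_j\rangle|<T/2$, so all other terms of the objective are quadratic on this ball. The objective is thus $\frac12$-strongly convex there.

Its outward derivative on the boundary of the ball is at least $2\sigma-\sqrt3\,\sigma>0$. By convexity, every minimizer lies in the ball. So the estimate of row $i$ is within

$$4\sqrt n\,\sigma+3\sqrt{\nu n}\,\eta=19\sqrt{\nu n}\,\eta$$

of row $i$ of $M$. A union bound covers all rows and columns.

**The truncation.** It follows that $M$ is feasible in line 4. Hence $\|X-M\|\le2n\eta$ and $\|X-M\|_{\rm rc}\le38\sqrt{\nu n}\,\eta$.

Write $N=U\Sigma V^\top$ and $P'=VV^\top$. Then $\|N-M\|\le4n\eta$, and so $\|M(I-P')\|\le4n\eta$. We have

$$X-N=(X-M)(I-P')+M(I-P').$$

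By (14), its rows have norm at most $42\sqrt{\nu n}\,\eta$. Columns are symmetric, which gives the first bound of the lemma.

Next, $V=X^\top U\Sigma^{-1}$ and $\|\Sigma^{-1}\|\le1/(2n\eta)$, so $\|M^\top U\Sigma^{-1}\|\le2$. Splitting $X=(X-M)+M$ and using (14) for $M^\top$, every row of $V$ has norm at most $21\sqrt{\nu/n}$.

Finally, $D=N-M$ satisfies $(I-Q)D(I-P')=0$. Thus $D=QD+DP'-QDP'$, and

$$\|D\|_{\max}\le22\sqrt{\nu/n}\,\|D\|_{\rm rc}+21\frac\nu n\|D\|\le C\nu\eta.\qquad∎$$

**Lemma 3** (Initialization). *If $d_0\ge C_0(\nu\log n+\nu^2)$, then with probability at least $1-n^{-6}$ the search in variant (a) is feasible, and every solution satisfies $\|B-M\|_F\le4n\tau$.*

*Proof.* By (F1), $M$ is spread, so it is a solution. Let $B$ be any solution. Let $U$ hold the left singular vectors of $M$, and $V$ the right singular vectors of $B$. Write $D=B-M=D_1+D_2$, where

$$D_1=QD=UX^\top,\qquad D_2=(I-Q)B=WV^\top.$$

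These parts are orthogonal, and $\|D\|_F^2=\|X\|_F^2+\|W\|_F^2$. Because $M$ and $B$ are both spread,

$$\|D_1^\Omega\|_F^2+\|D_2^\Omega\|_F^2\ge\tfrac34\theta_0\|D\|_F^2.$$

By orthogonality and (F2), the cross term satisfies

$$\begin{aligned}|\langle D_1^\Omega,D_2^\Omega\rangle|&=\Big|\sum_{i,j}\big((\mathbf 1_\Omega)_{ij}-\theta_0\big)\langle U_i\otimes W_i,\ X_j\otimes V_j\rangle\Big|\\&\le C\sqrt{d_0}\,\frac\nu n\,\|W\|_F\|X\|_F\ \le\ \frac{\theta_0}8\|D\|_F^2.\end{aligned}$$

The last step uses $d_0\ge C_0\nu^2$. Therefore

$$\tfrac12\theta_0\|D\|_F^2\le\|D^\Omega\|_F^2\le(2\tau)^2\cdot2\theta_0n^2.\qquad∎$$

*Proof of Theorem 2.* It suffices to show that line 1 of Algorithm 2 ends with $\|B-M\|\le n\eta$ and $\tau\le\eta\le4\tau$. Lemma 2 then gives $\|N-\widehat M\|_{\max}\le C\nu\tau$, and Theorem 1 gives the bound on α-rank.

For variant (a), which uses two batches, this is Lemma 3.

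For variant (b), the inequality $\|B-M\|\le n\eta$ holds initially. Suppose it holds at the start of a round, where $\eta\ge4\tau$. By Lemma 2, $E=\widehat M-N$ has $\|E\|_{\rm rc}\le C\sqrt{\nu n}\,\eta$ and $\|E\|_{\max}\le C\nu\eta$. On the next batch, (F3) gives

$$\|\theta_0^{-1}E^\Omega-E\|\le Cn\eta\Big(\sqrt{\frac{\nu\log n}{d_0}}+\frac{\nu\log n}{d_0}\Big)\le\frac{n\eta}4,$$

provided $C_0$ is large. The new $B$ therefore satisfies $\|B-M\|\le n\eta/4+\|Z\|\le n\eta/2$, as required.

The loop ends with $\tau\le\eta<4\tau$ after using $O(\log(2+M_{\max}/\tau))$ batches, and condition (b) makes each batch large enough. There are at most $n$ batches, so a union bound completes the proof. ∎

## C. Proof of Proposition 1

Clipping moves no entry further from $\widehat M$. So Lemma 3 gives $\|D\|_F\le5n\tau$ for $D=B'-\widehat M$, and hence $\sum_{i,j}|D_{ij}|\le5n^2\tau$.

On the segment from $\widehat M$ to $B'$, all rates $q_{ij}$ of Appendix A lie in $[e^{-2\beta},e^{2\beta}]$. Thus $\pi_i=\phi_i/\sum_jq_{ij}\le e^{4\beta}/n$, and $F_{ij}\le e^{6\beta}/n$.

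Take $f$ and $h$ as in (5). Subtracting the equation for $h$ at a minimizer from the equation at a maximizer gives

$$ne^{-2\beta}(\max h-\min h)\le\max f-\min f\le1.$$

By (2), $|\dot q_{ij}|\le\alpha p\,q_{ij}(|D_{ij}|+|D_{ji}|)$. Substituting into (5),

$$\|\dot\pi\|_1\le\frac{4\alpha p\,e^{8\beta}}{n^2}\sum_{i,j}|D_{ij}|\le20e^{8\beta}\alpha p\tau.$$

Integrating along the segment proves the proposition. ∎
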